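# Risk Ratios of Shrinkage Estimators When the Variance Estimate Is Not Independent of the Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X\sim N_p(\theta,\sigma^2I_p)$, where $\sigma^2$ is unknown and is estimated by $S^2\sim\sigma^2\chi^2_n$. We keep these marginal laws and drop the assumption that $X$ and $S^2$ are independent. The risk ratio of the James–Stein estimator to $X$ still tends to $c/(1+c)$ when $n,p\to\infty$ and $\|\theta\|^2/(p\sigma^2)\to c$. That estimator also still dominates $X$ if $S^2$ is uncorrelated with $X$, $p\ge3$ and $np$ is large. However, if the joint density is only known to lie within a factor $1\pm\varepsilon$ of the product density, then $X$ is admissible, for every $\varepsilon>0$, $n$ and $p$. Finally, for arbitrary dependence with $n\to\infty$ and $n/p\to0$, we find how far the maximum risk must exceed $p\sigma^2$ if the limiting ratio is to be attained on the ball $\|\theta\|^2\le cp\sigma^2$. The least excess is $\sigma^2\exp\{-(1+o(1))\sqrt{np/(1+c)}\}$, against about $2\sigma^2/n$ for the James–Stein estimator.

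**Keywords:** Admissibility, Dependence, James–Stein Estimator, Minimaxity, Risk Ratio

## 1. Introduction

Since Stein (1956), it has been known that the maximum likelihood estimator $X$ of a normal mean is inadmissible under the loss $\|\delta-\theta\|^2$ when $p\ge3$. For unknown variance, James and Stein (1961) used a statistic $S^2\sim\sigma^2\chi_n^2$, independent of $X$, and showed that $X$ is dominated by

$$\delta^{JS}=(1-J)X,\qquad J=\frac{(p-2)S^2}{(n+2)\|X\|^2}.\tag{1.1}$$

Casella and Hwang (1982) proved, for known variance, that the corresponding risk ratio tends to $c/(1+c)$ when $\|\theta\|^2/(p\sigma^2)\to c$. Benmansour and Hamdaoui (2011) obtained this limit for (1.1) as $n,p\to\infty$. Hamdaoui and Benmansour (2015) showed that it is a lower bound for all shrinkage estimators

$$\delta=\big(1-\varphi(S^2,\|X\|^2)\big)X.\tag{1.2}$$

Hamdaoui and Mezouar (2017) gave conditions under which this bound is reached by estimators that need not be minimax. Their work thus separates two properties, reaching the bound and dominating $X$. Their proofs of the first, like the classical proofs of the second, use the independence of $X$ and $S^2$. We ask which of the two properties needs it.

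Independence is a delicate assumption: a sample mean and a sample variance are independent only for normal samples (Lukacs, 1942). The closest earlier result we know is that of Cellier, Fourdrinier and Robert (1989), who showed that (1.1) dominates $X$ when the error and the residual vector are jointly spherically symmetric. That model allows dependence, but its symmetry makes $S^2$ uncorrelated with $X$. Maruyama and Strawderman (2020, 2021) studied admissible improvements under spherical symmetry and under independence. Fathi et al. (2022) relaxed the normality of $X$. We know of no work that leaves the dependence between $X$ and $S^2$ unspecified.

In this study,

$$X=\theta+\sigma Z,\qquad S=\sigma V,\qquad Z\sim N_p(0,I_p),\qquad V^2\sim\chi^2_n,\quad V>0,$$

and the joint law $Q$ of $(Z,V)$ is a nuisance parameter. Let $\mathcal Q$ be the set of all laws with these marginals, and let $Q_0$ be the product law. For $0<\varepsilon\le1$, let

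$$\mathcal Q_\varepsilon=\{Q\in\mathcal Q:\ 1-\varepsilon\le dQ/dQ_0\le1+\varepsilon\}.$$

We write $R_Q(\delta,\theta,\sigma)$ for the quadratic risk. The risk of $X$ is always $p\sigma^2$. Define the *excess*

$$\mathcal E(\delta)=\sup_{\theta,\ \sigma>0,\ Q\in\mathcal Q}\ \frac{R_Q(\delta,\theta,\sigma)}{\sigma^2}-p,$$

and define $\mathcal E_\varepsilon(\delta)$ in the same way with $\mathcal Q_\varepsilon$. Both are nonnegative, since $X$ is minimax under $Q_0$. Each vanishes exactly for the minimax estimators of its model.

Section 2 contains three lemmas. In Section 3 we prove the following results.

- The limit $c/(1+c)$ holds uniformly over $\mathcal Q$. When $p\ge3$ and $np$ is large, zero correlation is enough for $\delta^{JS}$ to dominate $X$ (Theorem 3.1 and Corollary 3.2).
- For all $n$, $p$ and $\varepsilon$, the only minimax estimator over $\mathcal Q_\varepsilon$ is $X$ (Theorem 3.4). So Stein's phenomenon disappears under arbitrarily weak unknown dependence.
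- When $n\to\infty$ and $n/p\to0$, the least excess compatible with the limit has the exact exponent $\sqrt{np/(1+c)}$ (Theorems 3.6 and 3.7).

The last result is a restricted risk problem in the sense of Hodges and Lehmann (1952) and Bickel (1983). The likelihood ratio steps in its proof are in the spirit of Brown and Low (1996).

## 2. Preliminaries

The letter $C$ denotes absolute constants, $E_0$ is expectation under $Q_0$, and $\|\cdot\|_r$ is the $L^r$ norm of a random variable. For $x,k\ge0$ we recall that

$$P(V\ge\sqrt n+x)\le e^{-x^2/2},\qquad Ee^{kV}\le e^{k\sqrt n+k^2/2},\tag{2.1}$$

$$P\big(|\chi^2_p-p|\ge2\sqrt{px}+2x\big)\le2e^{-x}\tag{2.2}$$

(Boucheron et al., 2013, Chapter 5; Laurent and Massart, 2000). For $a>1$, the density of $V/\sqrt a$ with respect to the law of $V$ is

$$v\mapsto a^{n/2}e^{-(a-1)v^2/2}.\tag{2.3}$$

Put $\rho=\|\theta\|/\sigma$ and $m=p+\rho^2$. Let $Z_1$ be the coordinate of $Z$ along $\theta$, or any coordinate if $\theta=0$. When $\sigma=1$ and $p\ge3$, put

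$$T=\frac{V^2}{n+2},\qquad U=\frac{(p-2)^2}{\|X\|^2},\qquad W=\frac{Z\cdot X}{p-2}.$$

For the estimator (1.2), with $\tilde T=T\varphi/J$, expanding the square gives

$$D:=\|\delta-\theta\|^2-\|X-\theta\|^2=U\tilde T(\tilde T-2W).\tag{2.4}$$

**Lemma 2.1.** *Let $p\ge3$, $\sigma=1$ and $\xi=m/\|X\|^2-1$. Then $\|\xi\|_{5/4}\le C/\sqrt m$ and $\|\xi\,Z\cdot X\|_{5/4}\le C\sqrt p$.*

*Proof.* We have $\|X\|^2\sim\chi^2_{p+2K}$, where $K$ is Poisson with mean $\rho^2/2$. For $j\ge3$, $E(\chi_j^2)^{-4/3}\le Cj^{-4/3}$. Since $(p+2K)^2\ge(K+1)(K+2)$,

$$E(p+2K)^{-2}\le\min(p^{-2},4\rho^{-4})\le Cm^{-2}.$$

Hence $\|X\|^{-2}$ has $L^{4/3}$ norm at most $C/m$. The variables $\|X\|^2-m=2\rho Z_1+\|Z\|^2-p$ and $Z\cdot X=\rho Z_1+\|Z\|^2$ have $L^{40}$ norms at most $C\sqrt m$ and $C\sqrt{pm}$. Apply Hölder's inequality with $\frac45=\frac34+\frac1{40}+\frac1{40}$. ∎

Any estimator can be written as $\delta=X+g(X,S)$. If $\mathcal E_\varepsilon=\mathcal E_\varepsilon(\delta)$ is finite, then

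$$E_0\|g\|^2\le(4p+2\mathcal E_\varepsilon)\sigma^2.\tag{2.5}$$

Below, $Z,Z',V,V'$ are independent whenever primes appear, and a primed variable is a copy of the unprimed one.

**Lemma 2.2.** *Suppose $\mathcal E_\varepsilon<\infty$. Fix $\theta,\sigma$ and put $Y(z,v)=z\cdot g(\theta+\sigma z,\sigma v)/\sigma$. Then*

$$E\big|Y(Z,V)-Y(Z,V')-Y(Z',V)+Y(Z',V')\big|\le\frac{16}{\varepsilon}\Big(\frac{\mathcal E_\varepsilon}2-E_0Y\Big).$$

*Proof.* For a function $h$ of $(Z,V)$, write $h^\circ=h-E_0(h|Z)-E_0(h|V)+E_0h$. The density $1+\frac\varepsilon4(\operatorname{sign}Y^\circ)^\circ$ defines a law $Q\in\mathcal Q_\varepsilon$, and

$$\mathcal E_\varepsilon\ge2E_QY=2E_0Y+\frac\varepsilon2E_0|Y^\circ|.$$

The double difference in the statement is unchanged when $Y$ is replaced by $Y^\circ$. Its mean absolute value is therefore at most $4E_0|Y^\circ|$. ∎

Let $w_r$ be the probability density on $\mathbb R^p$ proportional to $e^{-\|x\|/r}$.

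**Lemma 2.3.** *If $r\ge\sigma\sqrt p$ and $f:\mathbb R^p\to\mathbb R^p$ is measurable, then*

$$\int w_r(x)\|f(x)\|\,dx\le C\sqrt p\int w_r(\theta)\,E\big|Z\cdot f(\theta+\sigma Z)-Z'\cdot f(\theta+\sigma Z')\big|\,d\theta.$$

*Proof.* Write $Z=\alpha+\beta$ and $Z'=\alpha-\beta$, with $\alpha,\beta$ independent $N_p(0,I_p/2)$. Substitute $x=\theta+\sigma Z$, and put $f_1=f(x)$, $f_2=f(x-2\sigma\beta)$. The expression inside the absolute value becomes

$$\alpha\cdot(f_1-f_2)+\beta\cdot(f_1+f_2).$$

Restrict $\alpha$ and $\beta$ to the ball of radius $\sqrt p$, so that $w_r(\theta)\ge e^{-2}w_r(x)$. This ball has probability at least $1/2$. It follows that $E(|\alpha\cdot y|;\|\alpha\|\le\sqrt p)\ge\|y\|/C$ for every vector $y$.

Let $I(x,\beta)$ be the integral over $\alpha$ in the ball of the absolute value above. The symmetry $\alpha\mapsto-\alpha$ gives both $\|f_1-f_2\|\le CI$ and $|\beta\cdot(f_1+f_2)|\le CI$. Hence $|\beta\cdot f(x)|\le C\sqrt p\,I(x,\beta)$. Integrate over $\beta$ in the ball, and then over $x$. ∎

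## 3. Main Results

### Limit of Risk Ratios under Arbitrary Dependence

**Theorem 3.1.** *Let $p\ge3$, $n\ge1$ and $A=(p-2)^2\sigma^2E\|X\|^{-2}$. For all $\theta$, $\sigma$ and $Q\in\mathcal Q$,*

$$\frac{R_Q(\delta^{JS},\theta,\sigma)}{\sigma^2}=p-\frac n{n+2}A\Big[1+O\Big(\frac1{\sqrt{np}}\Big)\Big]-\frac{2(p-2)\rho}{(n+2)m}\operatorname{Cov}_Q(V^2,Z_1),\tag{3.1}$$

*with an absolute implied constant. Moreover $1\le mA/(p-2)^2\le1+C/\sqrt m$.*

*Proof.* Take $\sigma=1$. The bounds on $A$ follow from Jensen's inequality and Lemma 2.1. Stein's (1981) identity gives $E(UW)=EU=A$, and $ET=ET^2=n/(n+2)$. By (2.4),

$$R_Q-p=-\frac n{n+2}A+\operatorname{Cov}_Q(T^2,U)-2\operatorname{Cov}_Q(T,UW).$$

Now

$$U=\frac{(p-2)^2}m(1+\xi),\qquad UW=\frac{p-2}m\Big[p+\rho Z_1+(\|Z\|^2-p)+\xi\,Z\cdot X\Big].$$

The term $\rho Z_1$ gives the last term of (3.1). By Lemma 2.1, the other nonconstant terms of $U$ and $UW$ have $L^{5/4}$ norm at most $CA/\sqrt p$. The variables $T-ET$ and $T^2-ET^2$ have $L^5$ norm at most $C/\sqrt n$. Hölder's inequality completes the proof. ∎

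Let $\varrho_n$ be the largest possible correlation between a $\chi^2_n$ variable and a normal variable. It is attained when one is an increasing function of the other (Hoeffding, 1940). We have $0<\varrho_n\le1$, and $\varrho_n\to1$ by the central limit theorem.

**Corollary 3.2.** *Let $p\ge3$. There is an absolute constant $C_1$ for which the following hold.*

*(i) Uniformly in $n,\theta,\sigma$ and $Q\in\mathcal Q$,*

$$\frac{R_Q(\delta^{JS},\theta,\sigma)}{p\sigma^2}=1-\frac n{n+2}\,\frac p{p+\rho^2}+O(p^{-1/2}).$$

*In particular the ratio tends to $c/(1+c)$ when $n,p\to\infty$ and $\rho^2/p\to c$.*

*(ii) If $np\ge C_1$ and $S^2$ is uncorrelated with each coordinate of $X$, then $R_Q(\delta^{JS},\theta,\sigma)<p\sigma^2$.*

*(iii) If $np\ge C_1$, then*

$$\mathcal E(\delta^{JS})=\frac{2\varrho_n^2}{n+2}\Big[1+O\Big(\frac1{\sqrt{np}}\Big)\Big].$$

*Proof.* The last term of (3.1) is $O(\sqrt p)$, which gives (i). It vanishes under the hypothesis of (ii).

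For (iii), put $x=(p-2)/\sqrt m$. Since $\rho\le\sqrt m$ and $A\ge x^2$,

$$\frac{R_Q}{\sigma^2}-p\le\frac{2\varrho_n\sqrt{2n}}{n+2}\,x-\frac n{n+2}\Big(1-\frac C{\sqrt{np}}\Big)x^2.$$

Maximizing over $x$ gives the upper bound. For the lower bound, make $V$ a decreasing function of $Z_1$ and choose $\theta$ so that $x=\varrho_n\sqrt{2/n}$. Then $m\ge np^2/18$, so $A/x^2$ and $\rho/\sqrt m$ both equal $1+O((np)^{-1/2})$. Substitute in (3.1). ∎

The value $c/(1+c)$ also remains a lower bound for the class (1.2), whatever $Q$ is. Indeed $\min_a\|aX-\theta\|^2/(p\sigma^2)$ does not involve $S$ and tends to $c/(1+c)$ in probability.

**Example 3.3.** The two examples of Hamdaoui and Mezouar (2017) are

$$\varphi_1=\frac{p-2}{n+2}\,\frac{S^2}{\|X\|^2+1},\qquad\varphi_2=\frac{p-2}{n+2}\,\frac{S^2+1}{\|X\|^2}.$$

The squared distances of these estimators from $\delta^{JS}$ are at most $J^2/4$ and $(p-2)^2/((n+2)^2\|X\|^2)$. For fixed $\sigma$, both have mean $o(p)$ as $n,p\to\infty$, uniformly in $Q$. So both estimators keep the limit $c/(1+c)$ under any dependence.

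### Admissibility of the Maximum Likelihood Estimator

One might hope to modify $\delta^{JS}$ so as to remove its small excess. This is impossible, even under very weak dependence and even outside the class (1.2).

**Theorem 3.4.** *Let $n,p\ge1$ and $0<\varepsilon\le1$. Put $M=C_0n\sqrt p/\varepsilon$, where $C_0$ is a sufficiently large absolute constant. For every estimator $\delta=X+g(X,S)$, every $\sigma>0$ and every $r\ge M\sigma$,*

$$\int w_r(x)\,E\|g(x,\sigma V)\|\,dx\le M\sigma\,\mathcal E_\varepsilon(\delta).\tag{3.2}$$

*Consequently, if $R_Q(\delta,\theta,\sigma)\le p\sigma^2$ for all $\theta$, $\sigma$ and $Q\in\mathcal Q_\varepsilon$, then $\delta=X$ almost everywhere. In the model $\mathcal Q_\varepsilon$, the estimator $X$ is admissible and is the unique minimax estimator.*

*Proof.* Assume $\mathcal E_\varepsilon<\infty$. Fix $r$, write $w=w_r$, and let $F(\sigma)$ be the left side of (3.2), for $\sigma\le r/M$. We show that $F$ tends to zero with $\sigma$, and that it can fall only slowly as $\sigma$ decreases.

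Since $r\ge\sigma\sqrt p$, we have $w(x)/C\le Ew(x-\sigma Z)\le Cw(x)$. Integrating (2.5) against $w$ gives

$$F(\sigma)\le C\sigma\sqrt{4p+2\mathcal E_\varepsilon}.\tag{3.3}$$

Next, $E[Zw(x-\sigma Z)]=-\sigma E\nabla w(x-\sigma Z)$ has norm at most $C\sigma w(x)/r$. With $Y$ as in Lemma 2.2, this gives

$$\Big|\int w(\theta)E_0Y\,d\theta\Big|=\frac1\sigma\Big|\int E[Zw(x-\sigma Z)]\cdot Eg(x,\sigma V)\,dx\Big|\le\frac{CF(\sigma)}r.$$

Apply Lemma 2.3 to $f=g(\cdot,\sigma V)-g(\cdot,\sigma V')$, average over $V$ and $V'$, and use Lemma 2.2. We obtain

$$\int w(x)E\|g(x,\sigma V)-g(x,\sigma V')\|\,dx\le\frac{C\sqrt p\,\sigma}\varepsilon\Big(\mathcal E_\varepsilon+\frac{F(\sigma)}r\Big).$$

Put $\sigma_j=\sigma e^{-j/n}$. By (2.3), the law of $\sigma_{j+1}V'$ has density at most $e$ with respect to that of $\sigma_jV'$. Hence

$$F(\sigma_j)-F(\sigma_{j+1})\le\int w(x)E\|g(x,\sigma_jV)-g(x,\sigma_{j+1}V')\|\,dx\le\frac{C\sqrt p\,\sigma_j}\varepsilon\Big(\mathcal E_\varepsilon+\frac{F(\sigma_j)}r\Big).$$

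By (3.3), $F^*=\sup_jF(\sigma_j)$ is finite and $F(\sigma_j)\to0$. Sum the last inequality from any index onward and use $\sum_j\sigma_j\le2n\sigma$. For $C_0$ large enough,

$$F^*\le\frac{M\sigma}2\Big(\mathcal E_\varepsilon+\frac{F^*}r\Big)\le\frac{M\sigma\mathcal E_\varepsilon}2+\frac{F^*}2.$$

This proves (3.2). If $\mathcal E_\varepsilon=0$, then $g=0$ Lebesgue almost everywhere, and so almost surely under every law of the model. ∎

**Remark 3.5.** The theorem needs the whole range $\sigma>0$. If a lower bound for $\sigma^2$ is known, it can replace $S^2/(n+2)$ in (1.1), and the resulting estimator dominates $X$ for $p\ge3$ without using $S$.

We shall also need (3.2) with a Gaussian weight. Since $\|x\|^2/(2pr^2)\ge\|x\|/r-p/2$, the $N_p(0,pr^2I_p)$ density is at most

$$2\Big(\frac e{2p}\Big)^{p/2}\frac{\Gamma(p)}{\Gamma(p/2)}\,w_r\le Cw_r,$$

by Stirling's formula. Thus, if $X\sim N_p(0,pr^2I_p)$ is independent of $V$ and $r\ge M\sigma$,

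$$E\|g(X,\sigma V)\|\le CM\sigma\,\mathcal E_\varepsilon(\delta).\tag{3.4}$$

### The Least Excess Compatible with the Limit

From now on $c>0$ is fixed, $(n,p)$ runs through a sequence with

$$n\to\infty,\qquad n/p\to0,\tag{3.5}$$

and $N=\sqrt{np}$. Thus $n=o(N)$, $\sqrt p=o(N)$ and $N=o(p)$. Every fixed power of $p$ is $e^{o(N)}$.

**Theorem 3.6.** *Assume (3.5) and fix $\gamma>0$. Let $\delta=\delta_{n,p}$ be any estimators such that, for some value of $\sigma$,*

$$R_{Q_0}(\delta,\theta,\sigma)\le(1-\gamma)p\sigma^2\quad\text{whenever }\|\theta\|^2\le cp\sigma^2.$$

*Then*

$$\mathcal E(\delta)\ge\exp\Big\{-(1+o(1))\sqrt{\frac{np}{1+c}}\Big\}.$$

*Proof.* Rescale so that the given value of $\sigma$ is $1$. Suppose that $\mathcal E(\delta)\le e^{-dN}$ along a subsequence, with $d>(1+c)^{-1/2}$. Choose $q_0\in(1/(1+c),1)$ and $\eta\in(0,1)$ such that $(1+\eta)^4\sqrt{q_0}<d$, and put $u=N\sqrt{q_0}$. Call a quantity *negligible* if its size is at most $e^{-dN+o(N)}$.

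*Step 1: reduction.* We use only absolutely continuous laws $Q$. By convexity, averaging $O^{-1}\delta(Ox,s)$ over orthogonal matrices $O$ preserves both risk bounds. We may therefore assume that

$$\delta=X-\ell\,X/\|X\|,\qquad\ell=\ell(\|X\|,S)\in\mathbb R.$$

With $\zeta=Z\cdot X/\|X\|$, the bound on the excess gives

$$-2E_Q(\ell\zeta)\le\sigma e^{-dN}\quad\text{for all }\theta,\sigma,Q.\tag{3.6}$$

A *state* is a pair $(\sigma,t)$ with $0<t<p$. In this state we put $q=t/p$, draw $\theta\sim N_p(0,\sigma^2(1/q-1)I_p)$, and independently draw $(Z,V)\sim Q_0$. Then

$$X\sim N_p(0,\sigma^2I_p/q),\qquad Z=qX/\sigma+\sqrt{1-q}\,G,$$

where $G$ is standard normal and independent of $(X,S)$. Put $G_1=G\cdot X/\|X\|$, $\omega=(n/p)^{1/8}$, and

$$\Sigma=\big\{\big|q\|X\|^2/\sigma^2-p\big|\le\omega p\big\},\qquad f(\sigma,t)=\sigma^{-1}E(\ell_+;\Sigma).$$

By (2.2), $P(\Sigma^c)\le2e^{-\omega^2p/16}$, and $\omega^2p/N\to\infty$. By (2.5), the contribution of $\Sigma^c$ to $E|\ell\zeta|/\sigma$ is negligible. On $\Sigma$,

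$$\zeta=(1+o(1))\sqrt t+\sqrt{1-q}\,G_1.$$

Take $M$ from Theorem 3.4 with $\varepsilon=1$. If $t\ge M^{-2}/2$, then (3.6) for $Q_0$ shows that $\sigma^{-1}E(\ell_-;\Sigma)\le2f(\sigma,t)$ up to a negligible term. Therefore

$$\sigma^{-1}E|\ell\zeta|\le6(\sqrt t+1)f(\sigma,t)+\text{negligible}.\tag{3.7}$$

We shall construct a finite chain of states, ending with $t<M^{-2}$, along which

$$f(\sigma,t)\ge\exp\{-(1+\eta)^4u-o(N)\}.\tag{3.8}$$

At the last state, (3.4) says that $f$ is negligible. This contradicts (3.8) and will finish the proof.

*Step 2: the first state.* For $a>1$, the states $(\sigma,t)$ and $(\sigma/\sqrt a,t/a)$ have the same law of $X$ and the same set $\Sigma$. By (2.3), for every $v>0$,

$$f(\sigma/\sqrt a,\,t/a)\ge a^{n/2}e^{-(a-1)v^2/2}\,\sigma^{-1}E(\ell_+;\Sigma,V\le v),\tag{3.9}$$

where the expectation is taken in the state $(\sigma,t)$.

In the state $(1,pq_0)$ we have $P(\|\theta\|^2\le cp)\to1$. Hence the mean risk reduction $E(2q_0\|X\|\ell-\ell^2)$ is eventually at least $\gamma p/2$. Its integrand is at most $q_0^2\|X\|^2$, so the complement of $\Sigma\cap\{V\le(1+\eta)\sqrt n\}$ contributes at most $o(p)$. It follows that eventually

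$$E\big(\ell_+;\Sigma,V\le(1+\eta)\sqrt n\big)\ge1.$$

Apply (3.9) with $a=pq_0/u=u/n$. We reach a state with $t=u$ and

$$f\ge e^{-(1+\eta)^2u/2}.\tag{3.10}$$

*Step 3: the next state.* Suppose the current state has $M^{-2}\le t\le u$, and rescale so that $\sigma=1$. Put $\Lambda=101/\eta$ and

$$y=\begin{cases}(1+\eta)\sqrt t,&t>\sqrt p,\\ \Lambda(\sqrt t+1),&t\le\sqrt p,\end{cases}\qquad v=\sqrt n+(1+\eta)y.$$

*Case A: $E(\ell_+;\Sigma,V\le v)\ge f/2$.* Apply (3.9) with $a=1+n^{-1/2}$. Since $\frac n2\log a\ge\frac n2(a-1)-\frac14$, the value of $\log f$ falls by at most

$$1+\tfrac12(a-1)(v^2-n).\tag{3.11}$$

*Case B: $E(\ell_+;\Sigma,V>v)>f/2$.* Most of the shrinkage now occurs at rare large values of $V$. We pair these values with errors that point toward the origin. Put

$$\kappa=y\sqrt t/p,\qquad\theta^*=(1+\kappa)\theta,\qquad Z^*=Z-\kappa\theta,$$

so that $X=\theta^*+Z^*$. Both $\kappa$ and $q$ tend to zero uniformly. The law of $\theta^*$ is the prior of a state $(1,t^*)$, with

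$$t/t^*=1+(2\kappa+\kappa^2)(1-q)\in[1+\kappa,\,2].$$

Consider the event

$$H=\Sigma\cap\big\{\ell>0,\ V>v,\ |G_1|\le1,\ \big|\|G\|^2-p\big|\le\omega p\big\}.$$

Given $(X,S)$, the two conditions on $G$ hold with probability at least $1/2$. We have $\theta=(1-q)X-\sqrt{1-q}\,G$ and

$$\theta\cdot Z=(1-q)(q\|X\|^2-\|G\|^2)+(1-2q)\sqrt{1-q}\,\|X\|G_1.$$

So on $H$, both $\kappa\|\theta\|$ and $\kappa\,\theta\cdot X/\|X\|$ equal $(1+o(1))y$, while $\kappa|\theta\cdot Z|\le2\omega y^2+2y$. Since $y\ge\Lambda$ and $y-\sqrt t\ge\eta y/2$, it follows that on $H$

$$\frac{Z^*\cdot X}{\|X\|}\le-\frac{y-\sqrt t}2,\qquad\frac{\kappa^2\|\theta\|^2}2-\kappa\,\theta\cdot Z\le\frac{(1+\eta)^2y^2}2.\tag{3.12}$$

Fix $\theta^*$. Let $\nu$ be the conditional law of $(Z^*,V)$ restricted to $H$, with marginals $\nu_1,\nu_2$ and total mass $|\nu|$. Let $\mu_1,\mu_2$ be the laws of $Z,V$. Clearly $\nu_2\le\mu_2$ and $|\nu|\le1/2$.

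The left side of the second inequality in (3.12) is the log density of $Z^*$ with respect to $\mu_1$. By (2.1), $P(V>v)\le e^{-(1+\eta)^2y^2/2}$. Hence also $\nu_1\le\mu_1$, and

$$Q=\nu+\frac{(\mu_1-\nu_1)\otimes(\mu_2-\nu_2)}{1-|\nu|}$$

belongs to $\mathcal Q$. Its second part is at most $2Q_0$.

Apply (3.6) to $(\theta^*,1,Q)$ and average over $\theta^*$. By (3.12), and by (3.7) in the state $(1,t^*)$,

$$\tfrac14(y-\sqrt t)\,f(1,t)\le24(\sqrt t+1)\,f(1,t^*)+\text{negligible}.$$

As long as (3.8) holds at the current state, the negligible term can be absorbed, and

$$f(1,t^*)\ge\frac{y-\sqrt t}{100(\sqrt t+1)}\,f(1,t).$$

We move to $(1,t^*)$. The factor above is at least $1$ when $t\le\sqrt p$, and at least $\eta/200$ otherwise.

*Step 4: the total fall.* Each move of type B increases $1/t$ by at least $\kappa/t\ge1/p$. Each move of type A divides $t$ by $a$. So the chain reaches $t<M^{-2}$. At most $\sqrt p+1$ moves of type B have $t>\sqrt p$, and together they lower $\log f$ by $O(\sqrt p)=o(N)$.

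There are $O(\sqrt n\log p)$ moves of type A. Summing geometric series over these moves gives

$$(a-1)\sum t\le au,\qquad(a-1)\sum_{t\le\sqrt p}t=O(\sqrt p),\qquad(a-1)\sum\sqrt t=O(\sqrt u).$$

Since $v^2-n=(1+\eta)^2y^2+2(1+\eta)\sqrt n\,y$, the sum of the terms (3.11) is at most

$$\tfrac12(1+\eta)^4au+O\big(\sqrt p+\sqrt{nu}+\sqrt n\log p\big)=\tfrac12(1+\eta)^4u+o(N).$$

These bounds hold uniformly for every initial part of the chain. Together with (3.10), they prove (3.8) by induction. ∎

The exponent is attained by a modification of the James–Stein estimator. For $0<\tau<1$, put $b=\tau/\sqrt{1+c}$ and $\lambda=2/(1-\tau^2)$. Define $\delta_\tau=(1-\varphi)X$ by

$$\varphi=\max\Big\{\min\big(J,\ \lambda(J-b^2)_+\big),\ \ p^{-2}J\,e^{-\tau N(\tau b-\sqrt J)_+}\Big\}.\tag{3.13}$$

The first term switches off James–Stein shrinkage when the signal appears large. The second keeps a very small shrinkage, whose gain pays for the rare errors of the first.

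**Theorem 3.7.** *Assume (3.5) and fix $\tau\in(0,1)$. Uniformly in $\sigma$, $Q\in\mathcal Q$ and $\rho^2\le cp$,*

$$\frac{R_Q(\delta_\tau,\theta,\sigma)}{p\sigma^2}-\frac{\rho^2}{p+\rho^2}\to0.\tag{3.14}$$

*Moreover $\mathcal E(\delta_\tau)\le\exp\{-(\tau^3-o(1))N/\sqrt{1+c}\}$. If $\tau\to1$ sufficiently slowly, then (3.14) still holds and*

$$\mathcal E(\delta_\tau)=\exp\Big\{-(1+o(1))\sqrt{\frac{np}{1+c}}\Big\}.$$

*No sequence of estimators satisfying (3.14) has a better exponent.*

*Proof.* The estimator is scale equivariant, so take $\sigma=1$. In (2.4) we have

$$0\le\tilde T\le T\,e^{-\tau N(\tau b-\sqrt J)_+}\le T.\tag{3.15}$$

By Hölder's inequality, $\|D\|_2\le Cp$ for large $p$, uniformly in $\theta$ and $Q$. The same bound holds for $\delta^{JS}$.

We have $\varphi=J$ when $J\ge2b^2/(1+\tau^2)$, and this threshold is below $1/(1+c)$. Also $J-p/m\to0$ in probability, uniformly. So $P(\delta_\tau\ne\delta^{JS})\to0$ uniformly for $\rho^2\le cp$, and (3.14) follows from Corollary 3.2(i).

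To bound the excess, put $k=p/\sqrt m$ and

$$\Omega=\big\{|Z_1|\le2\sqrt N,\ \ \big|\|Z\|^2-p\big|\le4\sqrt{pN},\ \ V^2\le p\big\}.$$

By (2.1) and (2.2), eventually $Q(\Omega^c)\le5e^{-2N}$ for every $Q$. Hence $E_Q(|D|;\Omega^c)\le Cpe^{-N}$, which is within the claimed bound. On $\Omega$ we have $\big|\|X\|^2-m\big|\le8\sqrt{mN}$, and so

$$U=(1+o(1))k^2,\qquad\sqrt J=(1+o(1))kV/N,\qquad|D|\le e^{o(N)}\,\tilde T/T.$$

On $\Omega$, the second term of (3.13) contributes at most $1/p$ to $\tilde T$. Fix a small $\eta>0$ and a large constant $\Lambda$ depending only on $\tau$.

*Case 1: $k^2\le\eta N$.* On $\Omega$, eventually $\tau N\sqrt J\le kV$. By (3.15) and (2.1),

$$E_Q(D;\Omega)\le e^{-\tau^2bN+o(N)}Ee^{kV}\le e^{-(\tau^2b-\eta)N}.$$

*Case 2: $k^2\ge\Lambda N$.* Put

$$\psi(T)=\min\big\{T,\ \lambda\big(T-b^2m/(p-2)\big)_+\big\}.$$

Here $\sqrt{mN}/p\le\Lambda^{-1/2}$. So for $\Lambda$ large, $W\ge0.9$ and $|\tilde T-\psi(T)|\le0.1$ on $\Omega$. Let $T_1\ge1$ solve $\psi(T_1)=1$.

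On $\Omega\cap\{T\le T_1\}$ we have $D\le0$. On $\Omega\cap\{T>T_1\}$ we have $0.9\le\tilde T\le1.1+\lambda(T-T_1)$, and therefore $D\le k^2\{4\lambda^2(T-T_1)^2-0.3\}$.

The density of $T$ is log-concave, so its overshoot decreases stochastically with the threshold. Thus

$$E\big((T-T_1)^2\mid T>T_1\big)\le E\big((T-1)^2\mid T>1\big)=O(1/n).$$

Hence eventually $E_Q(D;\Omega)\le0.3\,k^2Q(\Omega^c)\le2pe^{-2N}$.

*Case 3: $s=k^2/N\in[\eta,\Lambda]$.* Now $\sqrt n=o(k)$. By (2.1), and by comparison with $\chi_1^2$,

$$P(V\ge xk)=e^{-Nsx^2/2+o(N)}$$

uniformly for bounded $x\ge0$. Put

$$h(x)=-\tau(\tau b-sx)_+-\frac{sx^2}2,\qquad x_1=\min\Big(1,\frac bs\Big),\qquad x_0=\tau x_1,\qquad x_2=\frac{x_0+x_1}2.$$

The function $h$ is maximal at $x_0$, and $h(x)\le h(x_0)-s(x-x_0)^2/2$. The event $H=\{V\ge x_2k\}\cup\{Z_1\le-x_2k\}$ has probability at most $e^{-Nsx_2^2/2+o(N)}$ under every $Q$.

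On $\Omega\setminus H$ we have $\sqrt J<b$, so $\tilde T\le1/p$. We also have $W\ge1-x_2-o(1)\ge(1-\tau)/3$. Hence $D\le-(1-\tau)U\tilde T/2\le0$ on this set.

The part of $\Omega\setminus H$ on which $V\ge x_0k$ has probability $e^{-Nsx_0^2/2+o(N)}$, because $x_0<x_2$ and $sx_0^2\le1$. On that part, $T\ge1$ and $\tilde T\ge e^{-\tau N(\tau b-sx_0)_+-o(N)}$. Therefore

$$E_Q(D;\Omega\setminus H)\le-e^{Nh(x_0)-o(N)}.$$

On $\Omega\cap H$ we use (3.15). The part where $V<x_2k$ contributes at most $e^{Nh(x_2)+o(N)}$. For the rest, divide the range $[x_2,b/s]$ of $V/k$ into $\lceil N\rceil$ equal intervals, and use $\tilde T\le T$ beyond $b/s$. Since $h$ decreases on $[x_2,\infty)$, this gives

$$E_Q(|D|;\Omega\cap H)\le e^{Nh(x_2)+o(N)}.$$

The difference $h(x_0)-h(x_2)$ is bounded away from zero on $\eta\le s\le\Lambda$. So eventually $E_Q(D;\Omega)\le0$.

The three cases give the bound on $\mathcal E(\delta_\tau)$, since $\eta$ is arbitrary and $\tau^2b=\tau^3/\sqrt{1+c}$. A diagonal argument lets $\tau$ tend to $1$. Finally, (3.14) implies the hypothesis of Theorem 3.6 for any $\gamma<1/(1+c)$, which gives the matching lower bound. ∎

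## Conclusion

The limit $c/(1+c)$ of the James–Stein risk ratio depends only on the marginal laws of $X$ and $S^2$. Domination of $X$ needs more. For $p\ge3$ and large $np$, it survives any dependence with zero correlation. Yet no estimator dominates $X$ over all laws that are close to independence, whatever the dimension. When $n\to\infty$ and $n/p\to0$, the least excess risk at which the limit can be attained on $\|\theta\|^2\le cp\sigma^2$ is exponentially small, with exponent $\sqrt{np/(1+c)}$.

We have not determined this exponent when $n/p$ stays away from zero. We have also not identified which of the finitely many pairs $(n,p)$ left out of Corollary 3.2(ii) are true exceptions.

## References

Benmansour, D. and A. Hamdaoui, 2011. Limit of the ratio of risks of James-Stein estimators with unknown variance. *Far East J. Theor. Stat.*, 36: 31–53.

Bickel, P.J., 1983. Minimax estimation of the mean of a normal distribution subject to doing well at a point. In: *Recent Advances in Statistics*, Academic Press, 511–528.

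Boucheron, S., G. Lugosi and P. Massart, 2013. *Concentration Inequalities*. Oxford University Press.

Brown, L.D. and M.G. Low, 1996. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, 24: 2524–2535.

Casella, G. and J.T. Hwang, 1982. Limit expressions for the risk of James-Stein estimators. *Canad. J. Statist.*, 10: 305–309.

Cellier, D., D. Fourdrinier and C. Robert, 1989. Robust shrinkage estimators of the location parameter for elliptically symmetric distributions. *J. Multivariate Anal.*, 29: 39–52.

Fathi, M., L. Goldstein, G. Reinert and A. Saumard, 2022. Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. *Ann. Statist.*, 50.

Hamdaoui, A. and D. Benmansour, 2015. Asymptotic properties of risks ratios of shrinkage estimators. *Hacet. J. Math. Stat.*, 44.

Hamdaoui, A. and N. Mezouar, 2017. *Journal of Mathematics and Statistics*, 13: 77–87. DOI: 10.3844/jmssp.2017.77.87.

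Hodges, J.L. and E.L. Lehmann, 1952. The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.*, 23: 396–407.

Hoeffding, W., 1940. Masstabinvariante Korrelationstheorie. *Schriften Math. Inst. Univ. Berlin*, 5.

James, W. and C. Stein, 1961. Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.*, 1: 361–379.

Laurent, B. and P. Massart, 2000. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28: 1302–1338.

Lukacs, E., 1942. A characterization of the normal distribution. *Ann. Math. Statist.*, 13: 91–93.

Maruyama, Y. and W.E. Strawderman, 2020. Admissible Bayes equivariant estimation of location vectors for spherically symmetric distributions with unknown scale. *Ann. Statist.*, 48. arXiv:1710.02794.

Maruyama, Y. and W.E. Strawderman, 2021. Admissible estimators of a multivariate normal mean vector when the scale is unknown. *Biometrika*, 108. arXiv:2003.08571.

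Stein, C., 1956. Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp.*, 1: 197–206.

Stein, C., 1981. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 9: 1135–1151.
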